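# Reliable Rules Without Small Reliable Circuits: A Dichotomy for Post Classes

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The size of circuits whose gates must lie in a given Post class is analyzed. Call a Boolean function μ-reliable if any μ of its true vectors have a common unit component. For each fixed $\mu\ge3$, it is shown that some μ-reliable function of $n$ variables has a monotone formula of linear size, but requires size $2^{\Omega(n^{1/(6\mu)})}$ when built from 3-reliable gates of bounded fan-in. Under a suitable distribution on its true vectors, such circuits of size at most $2^{n^{1/(12\mu)}}$ reject all but a polynomially small fraction. Together with Tardos's theorem on monotone circuits, the method classifies all pairs of Post classes $K\subseteq K'$. Restricting the gates from $K'$ to $K$ either costs a factor $O(n)$ for every function in $K$, or raises the size of some functions from polynomial to $2^{n^{\Omega(1)}}$.

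## 1 Introduction

A class of Boolean functions that is closed under superposition offers a convenient guarantee: any device assembled from components in the class computes a function in the class. These classes were determined by Post [8]. Shmulevich and Gabbouj [10] proposed the classes $F_8^\mu$ and $F_7^\mu$ as hypothesis spaces for learning, with $\mu$ as a degree of reliability. They proved that the consistency problem is solvable in polynomial time for fixed $\mu$. They also asked how restrictive these spaces are, and gave a partial answer in terms of cardinality.

More is now known about learning over a fixed basis. Dalmau [2] classified the learnable bases under cryptographic assumptions. Recently, ten Cate [13] classified the best-fit problem and showed that a consistent formula, when one exists, can be constructed in polynomial time. These results do not compare the sizes of one function in different classes. If a function in $K$ has a small circuit with gates from a larger class $K'$, must it have a small circuit with gates from $K$?

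For the monotone functions inside the class of all functions, the answer is negative. Razborov [9] proved a superpolynomial gap and Tardos [12] an exponential one. Formulas and circuits over $F_7^\mu$ arise, in dual form, in secure computation [5], [1]. Kozachinskiy and Podolskii [7] related them to multiparty communication and constructed small circuits for threshold functions. We know of no published superpolynomial lower bound on such circuits for a function that has small monotone circuits.

In this paper, we prove an exponential bound of this kind. It holds even if the target is far more reliable than the gates are required to be, and even if the circuit need only recognize a small fraction of the positive examples. We deduce that each step down the chain $F_7^2\supset F_7^3\supset\cdots$ has an exponential cost, and then answer the question above for every pair of Post classes.

Notation is given in Section 2, and Section 3 discusses the meaning of the question for learning. Section 4 contains the results for the reliability classes. The classification is proved in Section 5.

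## 2 Definitions and notation

Let $T(f)$ be the set of true vectors of a Boolean function $f$, and let $f^*(x)=\overline{f(\bar x)}$ be its dual. Logarithms are binary unless written $\ln$. A *Post class* is a set of functions that contains the projections and is closed under superposition.

**Definition 1** *For $2\le\mu<\infty$, a function is μ-reliable if any $\mu$ of its true vectors, not necessarily distinct, have a 1 in a common coordinate. It is ∞-reliable if all its true vectors do. The class of μ-reliable functions is $F_8^\mu$.*

This is Post's condition $\langle A^\mu\rangle$. An example is the function $h_\mu$ of $\mu+1$ variables, which equals 1 when at most one argument is 0.

We use Post's classification [8], [15] in the following form. Every class has a finite basis. A class is *elementary* if, apart from constants, it contains only conjunctions, only disjunctions, or only affine functions. The remaining classes are:

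- $C_1$ (all functions), $C_2$ (those with $f(1,\dots,1)=1$), $C_3$ (those with $f(0,\dots,0)=0$), and $C_4=C_2\cap C_3$;
- $A_i=C_i\cap M$ for $1\le i\le4$, where $M$ is the class of monotone functions;
- $D_3$ (those with $f=f^*$), $D_1=D_3\cap C_4$, and $D_2=D_3\cap M$;
- for $2\le\mu\le\infty$, the classes $F_8^\mu$, $F_7^\mu=F_8^\mu\cap M$, $F_6^\mu=F_7^\mu\cap C_2$, $F_5^\mu=F_8^\mu\cap C_2$, and their respective duals $F_4^\mu,F_3^\mu,F_2^\mu,F_1^\mu$.

**Definition 2** *A circuit is a directed acyclic graph whose sources are variables and whose other nodes are gates. Its size is its number of nodes. For $f\in K$, let $L_K(f)$ be the least size of a circuit for $f$ over a fixed finite basis of $K$. We write $L$ for $L_{C_1}$.*

Constants are treated as gates and are available only when they belong to $K$. Any fixed finite set of gates in $K$ can be simulated with constant overhead. Thus the choice of basis affects only constant factors, and $L_{K'}(f)=O(L_K(f))$ whenever $f\in K\subseteq K'$.

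**Definition 3** *A pair $K\subseteq K'$ has an exponential gap if there is a sequence of functions $f\in K$, in $n\to\infty$ variables, with $L_{K'}(f)=n^{O(1)}$ and $L_K(f)\ge2^{n^{\Omega(1)}}$.*

## 3 Post classes and diagnosis by reliable components

Consider a diagnostic problem like the one in [10], with each variable recording the presence of a finding. A rule is μ-reliable when any $\mu$ cases that it declares positive share a finding. This is a statement about all possible cases, so checking the training sample does not establish it. Closure under superposition offers a way to enforce it: the learner builds its hypothesis from reliable gates.

The difficulty with this approach already appears for rules of a simple form. Let a *syndrome* be a set of findings, and divide the syndromes into groups. Declare a case positive when it displays a complete syndrome from every group. We shall construct a μ-reliable rule of this form in which each finding belongs to at most $\mu$ syndromes. Nevertheless, for a suitable population of positive cases, every small circuit of 3-reliable gates misses almost all of them.

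A single finding provides a benchmark. Let $f\in F_8^\mu$ have $n$ variables, take any distribution on $T(f)$, and put $p_j=\Pr[x_j=1]$. Since $\mu$ independent samples always share a finding, $\sum_jp_j^\mu\ge1$. Hence

$$\max_j p_j\ge n^{-1/\mu}.\tag{1}$$

For fixed $\mu$, polynomial-size reliable circuits will recognize only an $n^{-\Omega(1/\mu)}$ fraction of our positive cases. Up to a constant in the exponent, this matches what one finding guarantees. The obstacle lies in the representation, and it remains even if the learner is told the target.

## 4 Circuits in $F_8$, $F_7$, $F_4$, and $F_3$

We state the results for $F_8$ and $F_7$. Those for $F_4$ and $F_3$ follow by duality. We begin with two standard transformations of circuits.

First, introduce an input $u$, replace each gate $g(y)$ by $u\wedge g(y)$, and conjoin the output with $u$. A circuit for $f$ becomes one for $u\wedge f$. The new gates lie in $F_8^\infty$, and in $F_7^\infty$ if the old ones were monotone. Substituting a function for $u$, we obtain

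$$L_K(u\wedge f)=O\big(L_K(u)+L_M(f)\big)\qquad(F_7^\infty\subseteq K,\ u\in K,\ f\in M).\tag{2}$$

If $F_8^\infty\subseteq K$, the same holds for arbitrary $f$, with $L$ in place of $L_M$.

Second, introduce inputs $u,v$ and replace each gate $g(y)$ by

$$\tilde g(u,v,y)=uv\ \vee\ u\bar v\,g(y)\ \vee\ \bar uv\,g^*(y).\tag{3}$$

This gate lies in $D_1$, and in $D_2$ if $g$ is monotone. After appending an identity gate if necessary, a circuit for $f$ becomes one for $\tilde f$. A similar use of two inputs in place of constants appears in the construction for majority in [7].

**Theorem 4** *If $f\in F_7^2$ has $n$ variables, then $L_{F_7^2}(f)=O(nL_M(f))$.*

**Proof.** Define

$$v_1=x_1,\qquad v_i=\tilde f(x_i,v_{i-1},x)\quad(2\le i\le n).\tag{4}$$

The function $v_n$ has a circuit of size $O(nL_M(f))$ over $D_2\subseteq F_7^2$. Suppose $f(x)=1$. Reliability gives $f(\bar x)=0$, so $f^*(x)=1$ and $\tilde f(u,v,x)=u\vee v$. Also, $x$ is not the zero vector. Hence $v_n(x)=1$. Thus $f=v_n\wedge f$, and (2) applies. ■

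We now show that the situation changes when the gates must be 3-reliable.

**Theorem 5** *For all sufficiently large $n$ and all $3\le\mu\le\log n$, there are a function $f\in F_6^\mu$ of $n$ variables and a distribution $P$ on $T(f)$ with the following properties.*

*(a) The function $f$ has a monotone AND–OR–AND formula with at most $\mu n$ leaves.*

*(b) Let $s\ge2$. Every circuit $\Phi$ of size at most $s$, whose gates are 3-reliable and have fan-in at most $k$, satisfies*

$$\Pr_{x\sim P}[\Phi(x)=1]\le200\,\mu k^2(\log s)^2\,n^{-1/(3\mu)}.$$

The gates in (b) need not be monotone. In view of (a), the bound cannot come from the monotone complexity of $f$.

The proof uses two lemmas. Let a vertex set $V$ be divided into parts $V_1,\dots,V_r$, each of size $q$. A *transversal* is a set containing exactly one vertex from each part. Let $\mathcal T$ be the set of all transversals. The *density* of $X\subseteq\mathcal T$ is $|X|/|\mathcal T|$.

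**Lemma 6** *Let $n$ be sufficiently large, $3\le\mu\le\log n$, $q=\lfloor n^{1/(3\mu)}\rfloor$, and $r=\lceil n^{3/5}\rceil$. There are sets $e_1,\dots,e_n\subseteq V$, called edges, each of size at most $\mu$, such that:*

*(a) for any $\mu$ transversals, some edge meets all of them;*

*(b) any two distinct vertices lie together in at most 10 edges.*

**Proof.** Form each edge from $\mu$ uniformly random vertices, with all choices independent. Given $\mu$ transversals, the probability that the $i$th chosen vertex lies in the $i$th transversal for every $i$ is $q^{-\mu}$. Therefore (a) fails with probability at most

$$q^{r\mu}\exp(-nq^{-\mu})\le n^{r/3}\exp(-n^{2/3})=o(1).$$

A given pair of vertices lies in a given edge with probability at most $\mu^2/|V|^2\le\mu^2n^{-6/5}$. Since $|V|\le n$, condition (b) fails with probability at most

$$n^2(\mu^2n^{-1/5})^{11}=\mu^{22}n^{-1/5}=o(1).\qquad\blacksquare$$

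The next lemma regards a circuit as a system of product sets, as in dag-like communication [11], [7]. Its proof uses the flowers of Håstad, Jukna, and Pudlák [4], and is related to Jukna's criterion for monotone circuits [6]. The additional point is that, with three factors, a new transversal need only avoid the edges that meet *both* of two small sets. Condition (b) of Lemma 6 makes these edges few.

**Lemma 7** *Suppose the edges have size at most $\mu$, and any two distinct vertices lie together in at most $\lambda\ge1$ edges. Consider a directed acyclic graph with at most $s$ nodes and in-degree at most $k$, where $s\ge2$ and $k\ge1$. To each node $g$ assign a product*

$$R_g=X_g^1\times X_g^2\times X_g^3\subseteq\mathcal T^3.$$

*Assume that:*

*(i) if $g$ is not a source, then $R_g$ is covered by the products of its immediate predecessors;*

*(ii) if $g$ is a source, then either $R_g$ is empty or some edge meets every member of $X_g^1\cup X_g^2\cup X_g^3$.*

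*Put $w=\lceil\log s\rceil$ and $z=(\lambda\mu+2)k^2w^2$. Then, at every node, one of the three factors has density at most $2z/q$.*

**Proof.** We may assume $z\le q/2$. Call a set $\alpha\subseteq V$ a *core* of a family $X\subseteq\mathcal T$ if $|\alpha|\le w$ and, for every $Z\subseteq V\setminus\alpha$ with $|Z|\le z$, some member of $X$ contains $\alpha$ and is disjoint from $Z$.

We first observe that a family $X$ without a core has density at most $(z/q)^{w+1}$. For each $\alpha$ of size at most $w$, fix a set $Z_\alpha\subseteq V\setminus\alpha$ of size at most $z$ that meets every member of $X$ containing $\alpha$. Start from $\alpha=\emptyset$ and add a vertex of $Z_\alpha$, repeating this $w+1$ times in all possible ways. This produces at most $z^{w+1}$ sets of size $w+1$, and every member of $X$ contains one of them. Each such set is contained in at most a $q^{-w-1}$ fraction of the transversals, which proves the observation.

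Next, for each $l\in\{1,2,3\}$ separately, start with $\mathcal T^l=\mathcal T$. As long as there are a node $g$ and a transversal $a\in X_g^l\cap\mathcal T^l$ containing no core of $X_g^l\cap\mathcal T^l$, delete $a$ from $\mathcal T^l$ and charge it to $g$.

The family charged to $g$ has no core. Indeed, suppose $\alpha$ were one, and consider the first member containing $\alpha$ to be deleted. At that moment all members containing $\alpha$ were still present. Hence $\alpha$ was a core of $X_g^l\cap\mathcal T^l$, and the deletion was not permitted. The total density deleted is therefore at most

$$s(z/q)^{w+1}\le z/q.$$

Let $Y_g^l=X_g^l\cap\mathcal T^l$ when the deletions end. Every member of $Y_g^l$ now contains a core of $Y_g^l$.

Call three vertex sets *separated* if they are pairwise disjoint and no edge meets all three. For disjoint sets $U,U'$ of size at most $kw$, let $Z(U,U')$ be the union of $U$, $U'$, and all edges meeting both. Then

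$$|Z(U,U')|\le2kw+\lambda\mu(kw)^2\le z.\tag{5}$$

A third set forms a separated triple with $U,U'$ exactly when it is disjoint from $Z(U,U')$.

Call a node $g$ *bad* if $Y_g^1,Y_g^2,Y_g^3$ have respective cores $\alpha_1,\alpha_2,\alpha_3$ that are separated. We show that no node is bad.

Suppose a source is bad. Its product is nonempty, so (ii) supplies an edge $e$. Each $\alpha_l$ must meet $e$, since otherwise $Z=e$ would contradict the definition of a core. This contradicts separation.

Suppose a node $g$ other than a source is bad. Set $U_l=\alpha_l$, and perform the following step for $l=1,2,3$ in turn. Form the set $Z$ in (5) from the other two current sets. It is disjoint from $\alpha_l$, so there is a transversal $a_l\in Y_g^l$ disjoint from $Z$. For each immediate predecessor $h$ with $a_l\in Y_h^l$, choose a core of $Y_h^l$ contained in $a_l$. Replace $U_l$ by the union of these cores. The new set has size at most $kw$ and is disjoint from $Z$, so the triple remains separated.

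By (i), the resulting triple $(a_1,a_2,a_3)$ lies in $R_h$ for some immediate predecessor $h$. Since $a_l\in\mathcal T^l$, we have $a_l\in Y_h^l$ for every $l$. The three cores chosen for $h$ lie in $U_1,U_2,U_3$, so $h$ is bad. Repeating the argument leads to a bad source, which is impossible.

Finally, suppose all three factors at some node $g$ have density greater than $2z/q$. Then each $Y_g^l$ has density greater than $z/q$. A set of at most $z$ vertices meets at most a $z/q$ fraction of the transversals. Hence the empty set is a core of each $Y_g^l$, and $g$ is bad. This contradiction proves the lemma. ■

**Proof of Theorem 5.** Take the edges of Lemma 6 and define

$$f(x)=\bigwedge_{i=1}^r\ \bigvee_{v\in V_i}\ \bigwedge_{j:\,v\in e_j}x_j.\tag{6}$$

An empty conjunction equals 1, in which case the corresponding outer factor is omitted. Each variable occurs at most $\mu$ times, which gives (a).

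For $a\in\mathcal T$, let $x(a)$ have a 1 in coordinate $j$ exactly when $e_j$ meets $a$. The true vectors of $f$ are precisely the vectors lying coordinatewise above some $x(a)$. Lemma 6(a) therefore gives $f\in F_6^\mu$. Let $P$ be the distribution of $x(a)$ for a uniformly random transversal $a$.

For each node $g$ of $\Phi$, let all three factors $X_g^l$ be the set of $a$ for which $g$ takes the value 1 on $x(a)$. Condition (i) of Lemma 7 holds because the gates are 3-reliable. Condition (ii) holds at the variable $x_j$ with the edge $e_j$. At the output we obtain

$$\Pr_{x\sim P}[\Phi(x)=1]\le\frac{2(10\mu+2)k^2\lceil\log s\rceil^2}{q}.$$

Now (b) follows from $10\mu+2\le11\mu$, $\lceil\log s\rceil\le2\log s$, and $q\ge n^{1/(3\mu)}/2$. ■

In particular, $L_{F_8^3}(f)\ge2^{\Omega(n^{1/(6\mu)})}$ for fixed $\mu$. There is also a consequence for the consistency problem. Although a consistent reliable circuit can be found in polynomial time [13], its size must grow almost linearly with the sample.

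**Corollary 8** *Fix $\mu\ge3$ and a finite set $B\subseteq F_8^3$. Let $n$ be sufficiently large, and take $f$ and $P$ from Theorem 5.*

*(a) Every circuit over $B$ of size at most $2^{n^{1/(12\mu)}}$ disagrees with $f$ with probability $1-O(n^{-1/(6\mu)})$ under $P$.*

*(b) Draw $m$ independent positive examples from $P$, where $n\le m\le2^{n^{1/(12\mu)}}$. With probability at least $1-2^{-m/2}$, every consistent circuit over $B$ has size $\Omega(m/\log m)$.*

**Proof.** Part (a) is immediate from Theorem 5. For $s\le m$ there are $m^{O(s)}$ circuits of size at most $s$, and by (a) each is consistent with probability at most $2^{-m}$. Take $s=cm/\log m$ with a sufficiently small constant $c$ and apply the union bound. ■

Next we show that the exponential cost can be made to appear at any prescribed degree of reliability from 3 onward.

**Theorem 9** *Fix $3\le\nu\le\mu<\infty$. For all sufficiently large $n$, there is a function $f'\in F_6^\mu$ of $n+\nu$ variables such that*

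$$L_{F_7^{\nu-1}}(f')=O(n),\qquad L_{F_8^\nu}(f')\ge2^{\Omega(n^{1/(6\mu)})}.$$

**Proof.** With $f$ as in (6), put

$$f'(y,x)=h_{\nu-1}(y_1,\dots,y_\nu)\wedge f(x).$$

This function lies in $F_6^\mu$, and the upper bound follows from (2).

Consider a circuit of size $s$ for $f'$ over a finite basis of $F_8^\nu$. Let $y^{(l)}$ be the vector whose only zero is in coordinate $l$. Let $R_g$ consist of the triples $(a_1,a_2,a_3)$ for which node $g$ takes the value 1 on all of the $\nu$ vectors

$$\big(y^{(l)},x(a_l)\big)\quad(1\le l\le3),\qquad\big(y^{(l)},1,\dots,1\big)\quad(4\le l\le\nu).$$

This is a product set. Condition (i) of Lemma 7 follows from ν-reliability of the gates. The product at a variable $y_l$ is empty, and condition (ii) holds at $x_j$ with the edge $e_j$. The product at the output is $\mathcal T^3$. Hence $2z\ge q$, which gives $\log s=\Omega(\sqrt q)$. ■

Let us now turn to high values of $\mu$. If $3\le\mu\le\log n/(12\log\log n)$, then $n^{1/(3\mu)}\ge\log^4n$, and Theorem 5 still gives the superpolynomial bound $L_{F_8^3}(f)\ge2^{\Omega(\log^{3/2}n)}$. This range of $\mu$ is optimal to within a factor $O(\log\log n)$, as the next theorem shows. Its proof is Valiant's amplification argument [14], which was applied to threshold gates in [1].

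**Theorem 10** *Fix $\nu\ge2$. If $f\in F_7^\mu$ has $n\ge2$ variables and $2\nu^2\ln n\le\mu<\infty$, then*

$$L_{F_7^\nu}(f)=O\big(L_M(f)+n^{\log(\nu+1)}\big).$$

**Proof.** We may assume that $T(f)$ is nonempty. By (1), under every distribution on $T(f)$ some variable is 0 with probability at most $(\ln n)/\mu\le1/(2\nu^2)$. By the minimax theorem, there is a distribution on the variables under which each fixed true vector gives the value 0 with probability at most $1/(2\nu^2)$.

Take a complete tree of gates $h_\nu$ of depth $\lceil\log n\rceil$, and label its leaves independently from this distribution. For a fixed true vector, let $\delta_t$ be the probability of the value 0 at height $t$. Then

$$\delta_{t+1}\le\binom{\nu+1}{2}\delta_t^2\le\nu^2\delta_t^2,$$

so $\nu^2\delta_t\le2^{-2^t}$. At the root, this probability is less than $2^{-n}$. Some labeling therefore computes a function $u\ge f$. The tree has size $O(n^{\log(\nu+1)})$, and (2) completes the proof. ■

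## 5 Circuits in arbitrary Post classes

We can now compare any two nested classes. Besides Post's classification, we use the theorem of Tardos [12]: there is a sequence of monotone functions $\tau$ with $L(\tau)=n^{O(1)}$ and $L_M(\tau)\ge2^{n^{\Omega(1)}}$. It accounts for cases (a) and (b) below, while the infinite family (c) comes from Theorem 9.

**Theorem 11** *Let $K\subseteq K'$ be Post classes. The pair has an exponential gap if it, or its dual pair, satisfies one of the following conditions:*

*(a) $F_6^\infty\subseteq K\subseteq M$ and $K'\not\subseteq M$;*

*(b) $D_2\subseteq K\subseteq F_8^2$ and $D_1\subseteq K'$;*

*(c) $F_6^\mu\subseteq K\subseteq F_8^\mu$ and $K'\not\subseteq F_8^\mu$, for some $3\le\mu<\infty$.*

*In every other case, $L_K(f)=O(nL_{K'}(f))$ for all $f\in K$ of $n$ variables.*

**Proof.** We first collect the simulations that will be needed.

Let $K=E\cap C_2$, where $E$ is one of $C_1,C_3,A_1,A_3,F_7^\mu,F_8^\mu$, with $2\le\mu\le\infty$. Given a circuit over $E$ for $f\in K$, compute $u=x_1\cdots x_n$ and replace each gate $g(y_1,\dots,y_k)$ by $g(y)\vee uy_1\cdots y_k$. Adding the all-ones vector to the true vectors preserves each condition defining $E$, so the new gates belong to $K$. On the all-ones input every node now equals 1, and on other inputs nothing changes. Thus

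$$L_{E\cap C_2}(f)=O(L_E(f)+n).\tag{7}$$

The dual construction obtains $C_3$ from $C_1$ and $A_3$ from $A_1$.

If $f\in F_8^\infty$, then $f=x_i\wedge f$ for some $i$, so (2) or its nonmonotone version applies. If $f\in D_3$, replace each gate $g$ by the self-dual gate $x_1g\vee\bar x_1g^*$. The new circuit still computes $f$. If $f\in D_1$, then $\tilde f(u,v,x)$ is the majority of $u$, $v$, and $f(x)$. Some $x_i$ equals $f(x)$, because $f$ preserves both constants. From that index onward, the sequence (4) equals $f(x)$, so $v_n=f$. This construction stays in $D_2$ when the original circuit is monotone. Together with (7), these observations give

$$L_K(f)=O(nL(f))\quad\text{for }K=C_i,\ D_1,\ D_3,\ F_5^\infty,\ F_8^\infty,\tag{8}$$

and, using Theorem 4 as well,

$$L_K(f)=O(nL_M(f))\quad\text{for }K=A_i,\ D_2,\ F_6^\infty,\ F_7^\infty,\ F_6^2,\ F_7^2.\tag{9}$$

We also have

$$L_M(f)=O(L_{F_8^2}(f))\quad\text{for }f\in D_2.\tag{10}$$

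To see this, replace each gate by the least monotone function above it, which is again 2-reliable. By induction, no node decreases in value. The new circuit thus computes some $f'\in F_7^2$ with $f'\ge f$. If $f(x)=0$, self-duality gives $f'(\bar x)=1$, and reliability forces $f'(x)=0$. Hence $f'=f$.

Two facts can be read from the list in Section 2. The nonelementary classes containing conjunction are the $C_i$, the $A_i$, and $F_5^\nu,\dots,F_8^\nu$ for $2\le\nu\le\infty$. The classes containing the majority function $h_2$ are the $C_i$, $A_i$, $D_i$, and $F_i^2$.

We now prove the gaps. In case (a), the first fact gives $F_5^\infty\subseteq K'$. With a new variable $u$, the function $u\wedge\tau$ belongs to $F_6^\infty\subseteq K$. It has polynomial size over $K'$ by (8). Its size over $K\subseteq M$ is exponential, as is seen by setting $u=1$.

In case (b), the function $\tilde\tau$ defined by (3) belongs to $D_2\subseteq K$ and has polynomial size over $D_1\subseteq K'$. It has $\tau$ as a restriction, so (10) shows that its size over $K\subseteq F_8^2$ is exponential.

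In case (c), the first fact gives $F_6^{\mu-1}\subseteq K'$. Take the function of Theorem 9 with $\nu=\mu$. It lies in $K$, has linear size over $K'$ by (7), and has exponential size over $K\subseteq F_8^\mu$.

Finally, suppose that none of the conditions or their duals holds. If $K$ is elementary, every function in it has a circuit of size $O(n)$ over $K$. If $K$ occurs in (8), the claim follows at once. Up to duality, the following cases remain.

- $K$ occurs in (9) and $K\ne D_2$. Since (a) fails, $K'\subseteq M$, and (9) applies.
- $K=D_2$. Since (b) fails, the second fact shows that $K'$ is contained in $M$, $F_8^2$, or $F_4^2$. Apply (9), together with (10) or its dual where needed.
- $K$ is $F_5^2$ or $F_8^2$. Then $K'$ is nonmonotone, contains conjunction, and does not contain $D_1$. Hence $K'\subseteq F_8^2$, and (7) gives the claim.
- $K$ is one of $F_5^\mu,\dots,F_8^\mu$ with $3\le\mu<\infty$. Since (c) fails, $K'\subseteq F_8^\mu$. If $K$ is monotone, the failure of (a) also gives $K'\subseteq F_7^\mu$. Again (7) gives the claim. ■

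## 6 Conclusion

We have determined, for every pair of nested Post classes, whether restricting the gates to the smaller class has a polynomial or an exponential cost. For monotone rules, 2-reliability can always be built into the circuit at a cost of a factor $O(n)$. For 3-reliability this fails, even if the rule is μ-reliable for an arbitrarily large fixed $\mu$ and most of its positive cases may be missed. Thus the reliable hypothesis spaces, although large in cardinality, omit some very simple rules once hypotheses must be small circuits of reliable gates.

The bounds are not tight in every respect. It remains open whether a superpolynomial cost can occur for $\mu$ between the orders $\log n/\log\log n$ and $\log n$. It would also be worthwhile to determine whether the lower bound for fixed $\mu$ can be raised to $2^{\Omega(n)}$, and whether the hard rule can be a monotone conjunctive normal form of polynomial size.
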